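\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Cutoff rates of split binary-input channels\\
and capacities under Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information obeys a chain rule when channels are combined and
split, and the cutoff rate does not. We show that, for binary inputs and
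linear label maps, the cutoff rates always lie above the terms of an exact
chain rule. For every binary-input discrete memoryless channel $V$ we
construct a channel $V^\star$ whose capacity is the cutoff rate $R_0(V)$
and which has the following property. If any number of copies of $V$ are
combined linearly and split into subchannels of any sizes, with uniform
inputs and successive cancellation, then each subchannel has a cutoff rate
at least as large as its mutual information over $V^\star$. For a binary
symmetric channel (BSC), $V^\star$ is an additive Cauchy noise channel.
Nonlinear label maps can lose cutoff rate, and we find the worst case under
uniform inputs. With one bit per subchannel, the infimum of the normalized
sum cutoff rate is the cutoff rate of the BSC with the same mutual
information as $V$. With subchannels of arbitrary sizes it is zero, unless
$V$ is noiseless.
\end{abstract}

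\section{Introduction}
Consider a discrete memoryless channel (DMC) $V$ with inputs $0$ and $1$.
Its Bhattacharyya parameter and its \emph{cutoff rate} are
\begin{align*}
Z(V)&=\sum_y\sqrt{V(y|0)V(y|1)},\\
R_0(V)&=1-\log(1+Z(V)),
\end{align*}
with logarithms to base 2. We write $I(V)$ for its mutual information
under a uniform input and $h$ for the binary entropy function. A BSC with
crossover probability $p$ has Bhattacharyya parameter
$\gamma(p)=2\sqrt{p(1-p)}$.

The cutoff rate is the rate limit of sequential decoding, and $n$
independent copies of $V$ have cutoff rate $nR_0(V)$ however their inputs
are labeled \cite{Gallager}. Building on an example of Massey
\cite{Massey}, Ar{\i}kan \cite{Arikan05} showed that this limit can be
exceeded. One relabels the $n$ inputs by a bijection, divides the new
inputs among several users, and decodes the users in turn. Every label map
tried in \cite{Arikan05} gives a sum of cutoff rates larger than
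$nR_0(V)$. Such a gain is not automatic.

\subsection{A ternary example}
\begin{Example}\label{ex:ternary}
Take the channel $y=x+e \pmod 3$ with $e$ uniform on $\{1,2\}$. Its cutoff
rate is $\log(3/2)$. Combine two copies by $(x_1,x_2)=(u_1+u_2,u_2)$, the
ternary form of the basic map in \cite{Arikan05}, and use uniform inputs.
User 1 sees the additive noise $e_1-e_2$, which has distribution
$(\frac12,\frac14,\frac14)$. Its cutoff rate is
$\log 3-2\log(1+1/\sqrt2)\approx 0.042$. Given $u_1$, user 2 is left with
one candidate or with two equally likely candidates, each case having
probability $\frac12$. Its cutoff rate is $\log3-\log(3/2)=1$. The sum is
about $1.042$, against $2\log(3/2)\approx1.170$ without splitting.
\end{Example}

Mutual information cannot be lost in this way, because of the chain rule.

\subsection{Outline}
We ask whether a chain rule stands behind the gains seen for binary
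inputs. Is there one channel, of capacity exactly $R_0(V)$, whose mutual
informations bound the cutoff rates of all users from below, for every
linear label map and every division into users? And how much can be lost
when the map is not linear?

Theorem~\ref{thm:main} answers the first question affirmatively for every
binary-input DMC. Theorem~\ref{thm:nonlinear} answers the second. Inputs
are uniform in both.

Two lines of earlier work are closest. For the map
$(u_1\oplus u_2,u_2)$, and so for its Kronecker powers with one bit per
user, the sum cutoff rate is known not to decrease \cite{Arikan09}. Alsan
and Telatar \cite{AlsanTelatar} extended this to Gallager's function $E_0$.
For general linear codes, an inequality of Samorodnitsky \cite{Sam,HSS}
bounds the weight enumerator at $Z(V)$ by means of the equivocation on the
binary erasure channel (BEC) of capacity $R_0(V)$. In our terms this
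settles the first question for the \emph{last} user, who has no
interference left. The recent sharp erasure comparisons of Hassani,
Kudekar, Mondelli and Urbanke \cite{HKMU} for R\'enyi entropies also
concern a whole codeword, hence the last user. The other users must
identify a coset of one code inside another, and these users are our main
concern.

Section~\ref{sec:frame} states the results. Section~\ref{sec:cauchy}
proves an inequality between the BSC and a Cauchy noise channel, and shows
that this inequality characterizes the latter.
Sections~\ref{sec:linear} and~\ref{sec:nonlinear} treat linear and
nonlinear maps.

\section{Channel combining and splitting}\label{sec:frame}
A \emph{scheme} consists of a bijection $f$ of $\{0,1\}^n$, called the
label map, and positive integers $k_1,\dots,k_m$ with sum $n$. A uniform
vector $\bU\in\{0,1\}^n$ is cut into blocks $U_1,\dots,U_m$ of these
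lengths, one for each user. The word $\bX=f(\bU)$ is sent over $n$
independent copies of $V$, and $\bY$ is received. Decoder $i$ knows $\bY$
and $U^{i-1}=(U_1,\dots,U_{i-1})$. Its cutoff rate, as defined in
\cite{Arikan05}, can be written as
\begin{align}
R_0(U_i,\bY|U^{i-1})&=k_i-\log K_i,\notag\\
K_i&=\sum_{u^{i-1},\by}\Big[\sum_{u_i}\sqrt{P(u^i,\by)}\Big]^2 .
\label{eq:K}
\end{align}
Thus $\log K_i$ is Arimoto's conditional entropy of order $1/2$. The
normalized sum cutoff rate is
\begin{align*}
\hat R_{0,S}=\frac1n\sum_{i=1}^m R_0(U_i,\bY|U^{i-1}).
\end{align*}
The scheme is \emph{linear} if $f(\bu)=\bu F$ for an invertible matrix $F$
over $\mathbb F_2$. In that case $\cC_i$ denotes the code spanned by the
rows of $F$ that belong to users $i,\dots,m$, and $\cC_{m+1}=\{0\}$.
Knowing $U^{i-1}$ amounts to knowing the coset of $\cC_i$ that contains
$\bX$. We call a linear scheme \emph{trivial} if each $\cC_i$ is spanned by
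unit vectors.

For $0\le z\le1$, the \emph{Cauchy channel} $G_z$ maps a bit $x$ to
\begin{align*}
(-1)^x\sqrt{1-z^2}+z\,\xi,
\end{align*}
where $\xi$ has density $1/[\pi(1+t^2)]$. We will see that its capacity is
$1-\log(1+z)$.

Now send one uniform bit over $V$, and put
\begin{align*}
p(Y)=\min_xP(x|Y),\qquad \Lambda=\log\big(1+\gamma(p(Y))\big).
\end{align*}
Then $\E\,2^\Lambda=1+Z(V)$. Define $\Lambda^\star$ by
\begin{align}\label{eq:star}
P(\Lambda^\star=\lambda)=P(\Lambda=\lambda)
\int_0^1\frac{2^{s\lambda}}{\E\,2^{s\Lambda}}\,ds .
\end{align}
The channel $V^\star$ draws $\Lambda^\star$ independently of its input,
reveals it to the receiver, and passes the input through $G_z$ with
$z=2^{\Lambda^\star}-1$. If $V$ is a BSC, then $V^\star=G_{Z(V)}$. If $V$
is a BEC with erasure probability $\epsilon$, then $V^\star$ is equivalent
to a BEC with erasure probability $\log(1+\epsilon)$.

\begin{Theorem}\label{thm:main}
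Let $V$ be a binary-input DMC. The channel $V^\star$ has capacity
$R_0(V)$. For every linear scheme and every user $i$,
\begin{align}\label{eq:main}
R_0(U_i,\bY|U^{i-1})\ \ge\ I(U_i;\bY^\star|U^{i-1}),
\end{align}
where $\bY^\star$ results from sending $\bX$ over $n$ copies of $V^\star$.
\end{Theorem}

The case $n=1$ shows that no channel $W$ with $I(W)>R_0(V)$ has this
property. The right sides of \eqref{eq:main} add up to $nR_0(V)$, which
gives the first half of the following corollary.

\begin{Corollary}\label{cor:sum}
For a binary-input DMC $V$, every linear scheme has
$\hat R_{0,S}\ge R_0(V)$, whatever the block lengths $k_i$. If
$0<Z(V)<1$, equality holds exactly for the trivial schemes.
\end{Corollary}

A linear scheme stays linear when its users are reordered. So every
successive-decoding corner point of the multi-access channel built from
$F$ and $V^\star$, with uniform inputs, is dominated by a vector of cutoff
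rates over $V$.

Example~\ref{ex:ternary} shows that these statements do not extend to
ternary inputs. They do not extend to nonlinear maps either.

\begin{Theorem}\label{thm:nonlinear}
Let $V$ be a binary-input DMC, and define $\epsilon\in[0,\frac12]$ by
$I(V)=1-h(\epsilon)$.

(a) Over all $n$ and all label maps, with one bit per user,
\begin{align*}
\inf\hat R_{0,S}=1-\log(1+\gamma(\epsilon)).
\end{align*}
This is less than $R_0(V)$ unless $V$ is equivalent to a BSC.

(b) If $Z(V)>0$, then over all schemes $\inf\hat R_{0,S}=0$.
\end{Theorem}

For a BEC with erasure probability $\frac12$, the infimum in (a) is about
$0.299$, while $R_0(V)\approx0.415$. For a noisy BSC, no label map loses
anything with one bit per user, yet almost everything can be lost with
larger users. Users with several bits therefore need an argument of their
own.

\section{The BSC and the Cauchy channel}\label{sec:cauchy}
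The next lemma says that a BSC is less noisy than the Cauchy channel in a
robust sense. If the BSC is perturbed in any way, the information it
delivers falls below that of the Cauchy channel by at most the divergence
of the perturbation.

\begin{Lemma}\label{lem:one}
Let $V$ be a BSC with crossover probability $p\le\frac12$. Let
$(U,X,\tilde Y)$ have any joint distribution, with $U$ finite-valued and
$X,\tilde Y$ binary. Let $Y'$ result from sending $X$ over
$G_{\gamma(p)}$ with independent noise. Then
\begin{align}\label{eq:one}
I(U;Y')\le I(U;\tilde Y)+\E\,D\big(P_{\tilde Y|U,X}\,\|\,V(\cdot|X)\big).
\end{align}
\end{Lemma}

\begin{IEEEproof}
For $p=\frac12$ the left side is zero. For $p=0$ the divergence is infinite
unless $\tilde Y=X$, and then equality holds. So assume $0<p<\frac12$.

\emph{Angles.} Write bits as $\pm1$. A distribution on $\{\pm1\}$ with mean
$\sin2\omega$, $|\omega|\le\pi/4$, is said to have angle $\omega$. The
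square roots of its probabilities are $\cos(\frac\pi4-\omega)$ and
$\sin(\frac\pi4-\omega)$. If $R$ and $R'$ have angles $\omega$ and
$\omega'$, it follows that $\sum_y\sqrt{R(y)R'(y)}=\cos(\omega-\omega')$.
Hence
\begin{align}\label{eq:bhat}
\min_Q\,[D(Q\|R)+D(Q\|R')]=-\log\cos^2(\omega-\omega'),
\end{align}
the minimizer being proportional to $\sqrt{RR'}$.

Put $1-2p=\sin2\beta$ with $0<\beta<\pi/4$, so that
$z=\gamma(p)=\cos2\beta$. The distribution $V(\cdot|x)$ has angle $x\beta$.
An input distribution $c$ gives an output distribution $cV$ whose angle
$\omega_c\in[-\beta,\beta]$ satisfies
$\sin2\omega_c=(c_+-c_-)\sin2\beta$. Define
\begin{align*}
b_x(\omega)=\cos(x\beta-\omega)>0,\qquad d_x(\omega)=-2\log b_x(\omega).
\end{align*}
We claim that, for all $c$ and all $|\omega|\le\pi/4$,
\begin{align}
\sum_xc_x\frac{b_x(\omega)}{b_x(\omega_c)}&=\cos(\omega-\omega_c),
\label{eq:A}\\
\sum_xc_x\frac{b_x(\omega)^2}{b_x(\omega_c)^2}&\le1.\label{eq:B}
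\end{align}
Indeed, with $t_x=\tan(x\beta-\omega_c)$ and $\delta=\omega-\omega_c$, we
have $b_x(\omega)/b_x(\omega_c)=\cos\delta+t_x\sin\delta$. Also
\begin{align*}
t_++t_-=\frac{-\sin2\omega_c}{b_+(\omega_c)b_-(\omega_c)},\quad
t_+-t_-=\frac{\sin2\beta}{b_+(\omega_c)b_-(\omega_c)} .
\end{align*}
So $\sum_xc_xt_x=0$, which gives \eqref{eq:A}. Averaging the identity
$(t_x-t_+)(t_x-t_-)=0$ over $c$ then yields
\begin{align*}
\sum_xc_xt_x^2=\tan(\beta-\omega_c)\tan(\beta+\omega_c)\le1,
\end{align*}
since the two angles are nonnegative and their sum is below $\pi/2$. This
gives \eqref{eq:B}.

\emph{The Cauchy side.} Let
\begin{align*}
a_\omega(y)=y^2+2y\sin2\omega+1=|y+\sin2\omega+\mathrm i\cos2\omega|^2 .
\end{align*}
The output density of $G_z$ for input $x$ is
$w_x=z/(\pi a_{-x\beta})$. For an input distribution $q$, the mixture
$w_q=\sum_xq_xw_x$ equals $za_{\omega_q}/(\pi a_\beta a_{-\beta})$. Hence
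$w_x/w_q=a_{x\beta}/a_{\omega_q}$. Now $w_x$ is the Poisson kernel of the
upper half-plane at the point $x\sin2\beta+\mathrm i\cos2\beta$. For
$|\omega|<\pi/4$, the function
$\log|y+\sin2\omega+\mathrm i\cos2\omega|^2$ is harmonic there and grows
logarithmically. The Poisson formula gives
$\int w_x\log a_\omega=\log[4b_x(\omega)^2]$, and therefore
\begin{align}\label{eq:KL}
D(w_x\|w_q)=d_x(\omega_q).
\end{align}
(A closed form for this divergence is due to Nielsen and Okamura \cite{NO};
see also \cite{Nielsen}.) The mutual information of $G_z$ is thus
$J(q)=\sum_xq_xd_x(\omega_q)$. At the uniform input it equals
$-\log\cos^2\beta=1-\log(1+z)$, which is the capacity by symmetry. By
\eqref{eq:A} and Jensen's inequality,
\begin{align}\label{eq:Jmin}
J(q)\le\sum_xq_xd_x(\omega)\quad\text{for all }|\omega|\le\pi/4 .
\end{align}

\emph{The BSC side.} Let $Q$ be any distribution of $(X,\tilde Y)$, with
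marginals $q$ and $Q_{\tilde Y}$, and let $R$ have angle $\omega$. We show
that
\begin{align}\label{eq:key}
D(Q_{\tilde Y}\|R)+D(Q\|q\times V)\ge\sum_xq_xd_x(\omega)-J(q).
\end{align}
Put $A_x=b_x(\omega)^2/b_x(\omega_q)^2$, so that the right side is
$-\sum_xq_x\log A_x$. Let $c_x=\sigma q_x/A_x$, where $\sigma$ makes $c$ a
distribution. By \eqref{eq:A}, the Cauchy--Schwarz inequality, and
\eqref{eq:B} at the angle $\omega_q$,
\begin{align*}
\cos^2(\omega-\omega_c)
&=\Big[\sum_xc_x\sqrt{A_x}\,\frac{b_x(\omega_q)}{b_x(\omega_c)}\Big]^2
\le\sum_xc_xA_x=\sigma .
\end{align*}
By data processing,
\begin{align*}
D(Q\|q\times V)&=D(Q\|c\times V)-D(q\|c)\\
&\ge D(Q_{\tilde Y}\|cV)-D(q\|c).
\end{align*}
With \eqref{eq:bhat}, the left side of \eqref{eq:key} is at least
$-\log\sigma-D(q\|c)=-\sum_xq_x\log A_x$. This proves \eqref{eq:key}.

Finally, apply \eqref{eq:key} with $Q=P_{X\tilde Y|U=u}$ and
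$R=P_{\tilde Y}$, and average over $u$. The left side becomes the right
side of \eqref{eq:one}. The right side becomes
$\sum_xP_X(x)d_x(\omega)-I(X;Y'|U)$. By \eqref{eq:Jmin}, this is at least
$I(X;Y')-I(X;Y'|U)=I(U;Y')$.
\end{IEEEproof}

Cauchy noise is the only possible choice in this lemma. Call two
binary-input channels \emph{equivalent} if the posterior of a uniform input
has the same distribution for both.

\begin{Proposition}\label{prop:unique}
Let $V$ be a BSC with $0<p<\frac12$. Suppose that a binary-input channel
$W$ has $I(W)=R_0(V)$ and that Lemma~\ref{lem:one} holds with $W$ in place
of $G_{\gamma(p)}$. Then $W$ is equivalent to $G_{\gamma(p)}$.
\end{Proposition}

\begin{IEEEproof}
Let $\Theta\in[-1,1]$ be the posterior mean of a uniform $\pm1$ input to
$W$, and let $\eta(t)=(1+t)\log(1+t)$. For the input distribution $q$ with
mean $\mu\in(-1,1)$, the mutual information of $W$ is
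\begin{align*}
I_W(\mu)=\E\big[\tfrac{1+\mu}2\eta(\Theta)+\tfrac{1-\mu}2\eta(-\Theta)
-\eta(\mu\Theta)\big],
\end{align*}
and $D(W(\cdot|x)\|qW)=I_W(\mu)+(x-\mu)I_W'(\mu)$. For $k\ge2$, the $k$th
Taylor coefficient of $I_W$ at $0$ is a nonzero multiple of $\E\,\Theta^k$,
and $\E\,\Theta=0$. So $I_W$ determines the distribution of $\Theta$. It is
enough to show that $\Delta=I_{G_{\gamma(p)}}-I_W$ vanishes.

Let $U$ be a bit with $P(U=1)=\delta$. Given $U=0$, let
$(X,\tilde Y)\sim q\times V$. Given $U=1$, let $X=x$ and $\tilde Y\sim Q$.
Divide \eqref{eq:one} by $\delta$ and let $\delta\to0$ to get
\begin{align*}
D(W(\cdot|x)\|qW)\le D(Q\|qV)+D(Q\|V(\cdot|x)).
\end{align*}
By \eqref{eq:bhat} and \eqref{eq:KL}, the minimum of the right side over
$Q$ is $D(w_x\|w_q)$. Hence $\Delta+(x-\mu)\Delta'\ge0$ for $x=\pm1$.
Averaging over $x\sim q$ gives $\Delta\ge0$. The two inequalities also say
that $\Delta/(1-\mu)$ is nondecreasing and $\Delta/(1+\mu)$ is
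nonincreasing. Since $\Delta(0)=0$, they give $\Delta\le0$.
\end{IEEEproof}

Lemma~\ref{lem:one} extends to blocks by the argument used for the less
noisy order of K\"orner and Marton \cite{KM}.

\begin{Lemma}\label{lem:block}
Let $V_1,\dots,V_n$ be BSCs with crossover probabilities $p_j\le\frac12$.
Let $(\bX,\tilde\bY)$ be any pair of random binary $n$-vectors, and let
$\bY'$ result from sending each $X_j$ over $G_{\gamma(p_j)}$ with
independent noise. If $U$ and $T$ are functions of $\bX$, then
\begin{multline*}
I(U;\bY'|T)\le I(U;\tilde\bY|T)\\
+\E\,D\Big(P_{\tilde\bY|\bX}\,\Big\|\,\prod_jV_j(\cdot|X_j)\Big).
\end{multline*}
\end{Lemma}

\begin{IEEEproof}
Put $T_j=(T,\tilde Y_1,\dots,\tilde Y_{j-1},Y'_{j+1},\dots,Y'_n)$. Replacing
the outputs one at a time shows that $I(U;\bY'|T)-I(U;\tilde\bY|T)$ equals
\begin{align*}
\sum_j\big[I(U;Y'_j|T_j)-I(U;\tilde Y_j|T_j)\big].
\end{align*}
By Lemma~\ref{lem:one}, applied conditionally on $T_j$, term $j$ is at most
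$\E\,D(P_{\tilde Y_j|U,T_j,X_j}\|V_j(\cdot|X_j))$. By convexity, this can
only increase if we condition on all of $\bX$ as well. Since $\bY'$ and
$\tilde\bY$ are independent given $\bX$, the result is
$\E\,D(P_{\tilde Y_j|\bX,\tilde Y^{j-1}}\|V_j(\cdot|X_j))$. Now sum over $j$
and use the chain rule for divergence.
\end{IEEEproof}

\section{Linear label maps}\label{sec:linear}
Fix a linear scheme. We first prove \eqref{eq:main} for unequal BSCs and
then average over their crossover probabilities.

\subsection{Independent BSCs}
Let $\bN$ have independent bits with $P(N_j=1)=p_j\le\frac12$. Cut
$\bS=\bN F^{-1}$ into blocks $S_1,\dots,S_m$ in the same way as $\bU$.
Writing $P$ for the distribution of $\bS$, put
\begin{align*}
r(s^{i-1})=\sum_{s_i}\sqrt{P(s^i)},\qquad
K_i(\bp)=\sum_{s^{i-1}}r(s^{i-1})^2 .
\end{align*}
Let $\lambda_j=\log(1+\gamma(p_j))$, let $\bY'$ be as in
Lemma~\ref{lem:block}, and define
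\begin{align*}
g_i(\lambda_1,\dots,\lambda_n)=H(U_i|\bY',U^{i-1}).
\end{align*}

\begin{Lemma}\label{lem:bsc}
$\log K_i(\bp)\le g_i(\lambda_1,\dots,\lambda_n)$.
\end{Lemma}

\begin{IEEEproof}
On the support of $P$ define the distribution
\begin{align*}
Q(\bs)=P(\bs)\,\frac{r(s^{i-1})}{K_i(\bp)\sqrt{P(s^i)}} .
\end{align*}
It has $Q(s_i|s^{i-1})=\sqrt{P(s^i)}/r(s^{i-1})$, so
\begin{align}\label{eq:tilt}
\log K_i(\bp)=H_Q(S_i|S^{i-1})-D(Q\|P).
\end{align}
Draw $\tilde\bS\sim Q$ independently of $\bU$, and set
$\tilde\bY=\bX\oplus\tilde\bS F$. For this pair the divergence in
Lemma~\ref{lem:block} is $D(Q\|P)$. Since $\bX$ is uniform, $\tilde\bY$ is
independent of $\tilde\bS$. Since $\bU=\tilde\bY F^{-1}\oplus\tilde\bS$, it
follows that
\begin{align*}
H(U_i|\tilde\bY,U^{i-1})=H_Q(S_i|S^{i-1}).
\end{align*}
Lemma~\ref{lem:block} with $U=U_i$ and $T=U^{i-1}$ now bounds the right
side of \eqref{eq:tilt} by $H(U_i|\bY',U^{i-1})$.
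\end{IEEEproof}

Linearity was used to express the cutoff rate through a perturbation of
the noise alone, which leaves the input uniform.

\subsection{General binary-input channels}
Call a function $g(\lambda_1,\dots,\lambda_n)$ \emph{admissible} if, for
each $j$, both $g$ and $\lambda_j-g$ are nondecreasing in $\lambda_j$.

Each $g_i$ is admissible. To see this, rescale the output of $G_z$ so that
the signal is $\pm1$ and the noise has scale $z/\sqrt{1-z^2}$. Scales of
independent Cauchy variables add, so increasing $z$ degrades the channel.
Thus every $g_i$ is nondecreasing. The chain rule gives
$\sum_ig_i=H(\bX|\bY')=\sum_j\lambda_j$. So $\lambda_j-g_i$ differs from
$\sum_{l\ne i}g_l$ by a term free of $\lambda_j$, and is nondecreasing too.

\begin{Lemma}\label{lem:mix}
We have $\E\,\Lambda^\star=\log\E\,2^\Lambda$. If the $\Lambda_j$ and the
$\Lambda_j^\star$ are independent copies of $\Lambda$ and $\Lambda^\star$,
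and $g$ is admissible on their range, then
\begin{align*}
\log\E\,2^{g(\Lambda_1,\dots,\Lambda_n)}
\le\E\,g(\Lambda_1^\star,\dots,\Lambda_n^\star).
\end{align*}
\end{Lemma}

\begin{IEEEproof}
Let $n=1$ and write $g=g(\Lambda)$. Integrating the derivative of
$s\mapsto\log\E\,2^{sg}$, and using \eqref{eq:star}, we have
\begin{align*}
\log\E\,2^{g}&=\int_0^1\frac{\E[g\,2^{sg}]}{\E\,2^{sg}}\,ds,\\
\E\,g(\Lambda^\star)&=\int_0^1
\frac{\E[g\,2^{s\Lambda}]}{\E\,2^{s\Lambda}}\,ds .
\end{align*}
These agree when $g=\Lambda$. In general the weight $2^{s\Lambda}$ is the
weight $2^{sg}$ times the nondecreasing function $2^{s(\Lambda-g)}$. Two
nondecreasing functions of one variable have nonnegative covariance under
any distribution. So the second integrand is at least the first.

For $n>1$, apply this to the last variable with the others fixed. The
function $\E\,g(\lambda_1,\dots,\lambda_{n-1},\Lambda_n^\star)$ is again
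admissible, and induction completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The channel $V^\star$ is symmetric, so its capacity is
$1-\E\,\Lambda^\star=R_0(V)$.

Given $\bY=\by$, the bits of $\bX$ are independent. We may write
$\bX=\hat\bx\oplus\bN$, where $\hat\bx$ is a most likely input and
$P(N_j=1|\by)=p(y_j)$. This needs no symmetry of $V$. The posterior of
$\bU$ is therefore a translate of the distribution of $\bN F^{-1}$, and
\eqref{eq:K} becomes
\begin{align*}
K_i=\E\,K_i\big(p(Y_1),\dots,p(Y_n)\big).
\end{align*}
By Lemmas~\ref{lem:bsc} and~\ref{lem:mix},
\begin{align*}
\log K_i&\le\log\E\,2^{g_i(\Lambda_1,\dots,\Lambda_n)}\\
&\le\E\,g_i(\Lambda_1^\star,\dots,\Lambda_n^\star)
=H(U_i|\bY^\star,U^{i-1}).
\end{align*}
Subtracting from $k_i$ gives \eqref{eq:main}.
\end{IEEEproof}

\begin{Example}[BSC]
Take $p=0.1$ and the map $(u_1\oplus u_2,u_2)$. Here $V^\star$ has output
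$\pm0.8+0.6\,\xi$. The two cutoff rates over $V$ are about $0.178$ and
$0.556$. The two mutual informations over $V^\star$ are about $0.121$ and
$0.522$, and their sum is exactly $2R_0(V)$.
\end{Example}

\subsection{The case of equality}
We finish the proof of Corollary~\ref{cor:sum}. Write $Z=Z(V)\in(0,1)$ and
$\lambda=\log(1+Z)$. In a trivial scheme each $U^i$ is in one-to-one
correspondence with a set of coordinates of $\bX$. Then
$K_i=(1+Z)^{k_i}$, and equality holds.

Otherwise, take the largest $i$ for which $\cC_i$ is not spanned by unit
vectors. It suffices to show that \eqref{eq:main} is strict for this user.
The code $\cC_{i+1}$ consists of all words that vanish on some set $A$ of
positions, and $\cC_i=\cC\oplus\cC_{i+1}$ for a code $\cC$ supported on
$A$. The code $\cC$ is not spanned by unit vectors. Given $U^{i-1}$, the
word $\bX_A$ is uniform on a coset of $\cC$ and is in one-to-one
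correspondence with $U_i$. The outputs outside $A$ are irrelevant to it.

Let $d(\cE)$ be the dimension of the subcode of $\cC$ supported on
$\cE\subseteq A$. Let the random sets $\cE$ and $\cE^\star$ contain each
position independently, with probability $Z$ and $\lambda$ respectively.
Expanding the square in \eqref{eq:K} gives
$K_i=\sum_{c\in\cC}Z^{\mathrm{wt}(c)}=\E\,2^{d(\cE)}$. We claim that
\begin{align}\label{eq:strict}
\log\E\,2^{d(\cE)}<\E\,d(\cE^\star)\le H(U_i|\bY^\star,U^{i-1}).
\end{align}
The first inequality is a strict form of the bound in \cite{Sam,HSS}.

To prove it, choose a position $j$ in the support of $\cC$ whose unit
vector is not in $\cC$. Adding a position to a set raises $d$ by $0$ or
$1$. Adding $j$ to the empty set raises it by $0$, and adding $j$ to
$A\setminus\{j\}$ raises it by $1$. So the numbers
\begin{align*}
v_0=\log\E[2^{d(\cE)}|\,j\notin\cE],\quad
v_1=\log\E[2^{d(\cE)}|\,j\in\cE]
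\end{align*}
satisfy $0<v_1-v_0<1$. The function $t\mapsto\log(1-Z+Z2^t)$ is strictly
convex, with values $0$ and $\lambda$ at $t=0$ and $t=1$. Hence
$\log\E\,2^{d(\cE)}<(1-\lambda)v_0+\lambda v_1$. Lemma~\ref{lem:mix} for
the BEC, applied to the remaining positions, bounds the right side by
$\E\,d(\cE^\star)$.

For the second inequality we use Mrs.\ Gerber's lemma \cite{WZ}: the output
entropy of a BSC is a convex function of its input entropy. Comparing this
function with its chord shows that a BSC of capacity $C$ has
$I(X;Y)\le C\,H(X)$ for every input distribution. The same holds for
$V^\star$, which is a mixture of BSCs with the component known to the
receiver. A BEC attains equality. Now
\begin{align*}
I(\bX_A;\bY^\star_A)=I(\bX_A;\bY^\star_{A\setminus j})
+I(X_j;Y^\star_j|\bY^\star_{A\setminus j}),
\end{align*}
also conditionally on $U^{i-1}$. So replacing the copies of $V^\star$ one
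at a time by BECs of capacity $1-\lambda$ cannot raise the equivocation.
Its final value is $\E\,d(\cE^\star)$. This proves \eqref{eq:strict}.

\section{Nonlinear label maps}\label{sec:nonlinear}
This section proves Theorem~\ref{thm:nonlinear}.

\subsection{One bit per user}
Let $\Pi_i=\min_uP(U_i=u|\bY,U^{i-1})$, and let $\Pi$ be $\Pi_i$ at an
independent uniform index $i$. Then $K_i=1+\E\,\gamma(\Pi_i)$, and the
chain rule gives
\begin{align}\label{eq:hPi}
\E\,h(\Pi)=h(\epsilon).
\end{align}
The lower bound is the known extremality of the BSC \cite{GLM,Alsan}. With
$L=\ln[(1-p)/p]$, the ratio $\gamma'(p)/h'(p)$ is a positive multiple of
$\sinh(L/2)/L$, which decreases strictly on $0<p<\frac12$. So $\gamma$ is a
strictly concave function of $h$, and
\begin{align*}
\frac1n\sum_i\log K_i\le\log(1+\E\,\gamma(\Pi))\le\log(1+\gamma(\epsilon)).
\end{align*}
Strict concavity also gives $Z(V)<\gamma(\epsilon)$ unless $p(Y)$ is
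constant, that is, unless $V$ is equivalent to a BSC.

To approach the bound, we build label maps that turn almost all
subchannels into approximate BSCs. If $\epsilon$ is $0$ or $\frac12$, the
identity map will do. Otherwise fix $0<\delta<\frac12-\epsilon$ and a rate
$R$ with
\begin{align*}
1-h(\epsilon+\delta)<R<1-h(\epsilon).
\end{align*}
For large $N$ and $k=\lfloor NR\rfloor$ there are two $(N,k)$ linear codes
with the following properties.
\begin{itemize}
\item For the first, a uniform word in $\{0,1\}^N$ can be recovered from
its syndrome and its output over $V$ with error probability at most
$\delta$. This is linear Slepian--Wolf coding at a rate above
$H(X|Y)=h(\epsilon)$ \cite{Csiszar}. Let $\varphi(s,w)$,
$w\in\{0,1\}^k$, list the words with syndrome $s\in\{0,1\}^{N-k}$.
\item The second has covering radius at most $(\epsilon+\delta)N$, which is
possible since $R>1-h(\epsilon+\delta)$ \cite{Cohen}. Let $c(w)$ list its
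codewords and $e(s)$ its coset leaders. Every word is uniquely of the form
$c(w)\oplus e(s)$, and $e(s)$ has weight at most $(\epsilon+\delta)N$.
\end{itemize}
Let $n=BN$ and cut $\bu$ and $\bx$ into $B$ segments of length $N$. Define
the label map by
\begin{align*}
\bu_b=c(w_b)\oplus e(s_{b+1}),\qquad\bx_b=\varphi(s_b,w_b),
\end{align*}
for $1\le b\le B$, with $s_{B+1}=s_1$. Both $\bu$ and $\bx$ are in
one-to-one correspondence with $(s_b,w_b)_{b\le B}$, so this is a bijection.

A decoder for a bit in segment $b\ge2$ knows $\bu_{b-1}$, and hence $s_b$.
From $s_b$ and the channel output it finds $w_b$ with probability at least
$1-\delta$. It can then guess its bit from $c(w_b)$. The expected fraction
of wrong guesses in the segment is at most $\epsilon+2\delta$. Since
$\E\,\Pi_i$ is the least possible error probability,
\begin{align*}
\E\,\Pi\le\epsilon+2\delta+1/B .
\end{align*}
As $h''\le-4$, we have
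$h(t)\le h(\epsilon)+h'(\epsilon)(t-\epsilon)-2(t-\epsilon)^2$. Together
with \eqref{eq:hPi} this gives
\begin{align*}
2\,\E(\Pi-\epsilon)^2\le h'(\epsilon)(2\delta+1/B).
\end{align*}
Let $\delta\to0$ and $B\to\infty$. Then $\Pi\to\epsilon$ in probability, so
\begin{align*}
\frac1n\sum_i|K_i-1-\gamma(\epsilon)|
\le\E|\gamma(\Pi)-\gamma(\epsilon)|\to0 .
\end{align*}
Since $K_i\ge1$, it follows that
$\hat R_{0,S}\to1-\log(1+\gamma(\epsilon))$. This proves part (a).

\subsection{Several bits per user}
Take a user $0$ with $a$ bits, followed by $M=2^a$ users with $k$ bits
each, and fix an integer $1\le t\le M$. Read $u_0$ as a number
$\ell\in\{1,\dots,M\}$. The label map sends every block unchanged, except
that if $\ell\le M-t+1$, block $\ell$ is replaced by
\begin{align*}
x_\ell=u_\ell\oplus u_{\ell+1}\oplus\dots\oplus u_{\ell+t-1}.
\end{align*}
This is a bijection. On the event $U_0=\ell$, the bits of $U_\ell$ are
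parities of $k$ disjoint sets of $t$ channel inputs, and the earlier users
give no information about these inputs.

Let $\tau=\E(1-2p(Y))^2$. Since $Z(V)>0$, we have $\tau<1$. The channel from
such a parity to its $t$ outputs has Bhattacharyya parameter
\begin{align*}
\E\Big[1-\prod_{j=1}^t(1-2p(Y_j))^2\Big]^{1/2}\ge1-\tau^t .
\end{align*}
Keeping only the terms with $u_0=\ell$ in \eqref{eq:K}, we obtain
$K_\ell\ge2^{-a}(2-\tau^t)^k$. As $\log(2-\tau^t)\ge1-\tau^t$, each user
$1\le\ell\le M-t+1$ has cutoff rate at most $a+k\tau^t$. The remaining
users have $a+(t-1)k$ bits in all. Therefore
\begin{align*}
\hat R_{0,S}\le\frac{2a}{k}+\frac{t-1}{M}+\tau^t .
\end{align*}
Let $k$, then $M$, then $t$ tend to infinity. Since cutoff rates are
nonnegative, this proves part (b).

\section{Concluding remarks}
With binary uniform inputs and a linear label map, the cutoff rates over
$V$ dominate the terms of the chain rule over a single channel of capacity
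$R_0(V)$. This accounts for the gains in the examples of \cite{Arikan05},
and shows that every nontrivial linear scheme gains when $0<Z(V)<1$.

Several of our tools are borrowed. Alsan and Telatar \cite{AlsanTelatar}
also reduce to BSCs and then use a correlation inequality. The variational
formula \eqref{eq:tilt} is standard, and the chaining of segments in
Section~\ref{sec:nonlinear} is a form of block-Markov coding. Vijay,
Colmenarez and Lee \cite{VCL} use channel comparison to relate Shannon and
R\'enyi entropy differences for nested linear functions of independent
bits. Those differences are not the conditional entropies that define
cutoff rates. The step that appears to be new is Lemma~\ref{lem:one},
which passes from the BSC to a channel of capacity exactly $R_0(V)$.

Two questions are left open. We have not shown that subdividing the users
of a linear scheme always preserves or raises its sum cutoff rate. Nor do
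we know whether Theorem~\ref{thm:main} has a counterpart for Gallager's
$E_0(\rho)/\rho$ with $0<\rho<1$.

\end{document}
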